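# Derandomizing Structured Prediction Strategies without Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aggregating Algorithm turns a stochastic predictor whose loss is at most $L$ with probability at least $p$ into a deterministic one with loss at most $cL+a\ln\frac1p$. Running it requires posterior inference, which is NP-hard even when the predictor tosses independent coins and looks at two of them per trial. We show that inference can be avoided. Suppose the predictor's variables are independent and finite-valued, or form a graphical model of bounded treewidth over a bounded alphabet, and that it reads a fixed number $k$ of them per trial. We give a deterministic algorithm whose loss is at most $cL$ plus $(1+\ln\frac1p)^k$ times a factor polylogarithmic in the size of the model. The constant $c$ is that of the Aggregating Algorithm, and the bound does not depend on the number of trials. The algorithm runs in polynomial time, given the loss and substitution functions. Under the hypergraphic planted clique hypothesis, the exponent $k$ is optimal for quadratic loss. If one-way functions exist, no such result holds on any minor-closed family of graphs of unbounded treewidth. For bounded losses and bounded alphabets, replacing $c$ by $(1+\epsilon)c$ reduces the additive term to $O((1+\ln\frac1p)^{\lceil k/2\rceil})$.

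**Keywords:** on-line learning, prediction with expert advice, Bayesian networks, matrix weights, computational complexity

## 1. Introduction

Prior knowledge about a prediction problem is often easiest to express as a randomized strategy: draw some hidden variables and predict as if they were the truth. Vovk (1999) showed that such a *stochastic predictor* need only succeed occasionally. If its cumulative loss is at most $L$ with probability at least $p$, the Aggregating Algorithm (AA) loses at most

$$c(\beta)L+a(\beta)\ln\frac1p. \tag{1}$$

The constants depend on the loss function and on a parameter $\beta$. For the logarithmic and quadratic losses one can have $c(\beta)=1$. Vovk singled out efficient implementation as a central problem. He suggested arranging the hidden variables in a Bayesian network and using the inference algorithms available for trees.

The obstacle is that a tree-like prior need not have a tree-like posterior. Each trial couples the variables on which the prediction depended, and an adversary can couple them in any pattern. Sampling from the prior takes time of order $1/p$, and $p$ is typically exponentially small.

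This paper shows how much of (1) survives in polynomial time when the prior is tree-like, the alphabets are bounded, and the predictor reads a fixed number $k$ of variables per trial. The term $c(\beta)L$ survives intact, for every loss function. The term $\ln\frac1p$ is raised to the power $k$, up to logarithmic factors (Theorem 1 and Corollary 2). Two conditional lower bounds for quadratic loss show that neither the power $k$ nor the restriction on the prior can be removed (Theorems 3 and 4). For bounded losses, an arbitrarily small increase in the coefficient of $L$ lowers the power to $\lceil k/2\rceil$ (Theorem 2). For two reads this restores the linear form of (1).

The main new tool is Lemma 2. It says that after conditioning on any event of probability $p$, all the probabilities that $k$ reads can observe are values of one positive semidefinite quadratic form, whose trace is roughly $(\ln\frac1p)^k$. The representation is exact, which is why the coefficient of $L$ is preserved.

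Efficient implementations of the AA, such as those of Koolen and de Rooij (2013), rely on tractable inference. The closest work that avoids inference is on local learning. Hazan, Kale, and Shalev-Shwartz (2012) and Christiano (2014) compete with the best assignment to $N$ variables when each trial involves two of them. For $k$ variables per trial, bounded losses and bounded alphabets, Christiano obtains regret $O(\sqrt{N^{\lceil k/2\rceil}T})$ over $T$ trials. Awasthi et al. (2015) determine the dependence on the alphabet for $k=2$, assuming that planted cliques are hard to detect. Gentile, Herbster, and Pasteris (2013) use matrix weights to bypass intractable inference in similarity prediction, and obtain mistake bounds relative to a single labeling. Theorem 1 differs from these results in three ways. It covers all quantiles of the predictor's loss, it has the exact constant even for unbounded losses, and its additive term is independent of $T$ and polylogarithmic in $N$.

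**Remark 1.** Our weight update and its potential argument come from Tsuda, Rätsch, and Warmuth (2005) and Warmuth and Kuzmin (2010), combined with the normalization used for specialists by Freund et al. (1997). The entropy calculation behind Lemma 2 is modelled on Nayak's (1999) bound for quantum random access codes. The lemma can be viewed as a square-root counterpart of the level-$k$ inequalities of Boolean analysis (O'Donnell, 2014), but it allows dependent and arbitrarily biased variables.

## 2. Structured stochastic predictors

### 2.1. Protocol

A *game* consists of an outcome space $\Omega$, a prediction space $\Gamma$, and a loss function $\lambda:\Omega\times\Gamma\to[0,\infty]$. Fix $\beta\in(0,1)$. We need one property of the constant $c(\beta)$ of Vovk (1998, 1999), which we assume finite. There is a *substitution function* $\Sigma$ that maps each finitely supported distribution $\mu$ on $\Gamma$ to a prediction satisfying

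$$\lambda(\omega,\Sigma(\mu))\le -a(\beta)\ln\sum_\gamma\mu(\gamma)\beta^{\lambda(\omega,\gamma)}\quad\text{for all }\omega,\qquad a(\beta):=\frac{c(\beta)}{\ln(1/\beta)}. \tag{2}$$

Stochastic Predictor has a family $X=(X_v)$ of $N$ finite-valued random variables. Their joint distribution $\mathbf P$, on the product $\Theta$ of their alphabets, is known to Learner. Each trial $t=1,2,\dots$ has three moves:

- Stochastic Predictor announces a function $\xi_t:\Theta\to\Gamma$.
- Learner chooses $\gamma_t\in\Gamma$.
- Reality chooses $\omega_t\in\Omega$.

Every move may depend on all earlier moves. Learner never observes $X$. Put

$$\mathrm{Loss}_T(\mathrm{Learner}):=\sum_{t\le T}\lambda(\omega_t,\gamma_t),\qquad \mathrm{Loss}_T(\mathrm{SP}):=\sum_{t\le T}\lambda(\omega_t,\xi_t(X)).$$

We say that Learner *guarantees* a bound if her loss satisfies it in every play, for all $T$, $L<\infty$ and $p>0$ such that

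$$\mathbf P\{\mathrm{Loss}_T(\mathrm{SP})\le L\}\ge p. \tag{3}$$

The probability is over $X$, with the play held fixed. Learner is not told $T$, $L$ or $p$.

In running times we charge one step for an arithmetic operation, comparison, exponential or logarithm on real numbers, and for a call to $\lambda$ or $\Sigma$. Remark 2 discusses finite precision.

### 2.2. Networks and reads

Let the variables be indexed by the nodes of a rooted forest. Write $\mathrm{an}(v)$ for the set of strict ancestors of $v$, and call $\mathrm{an}(v)\cup\{v\}$ the *root path* of $v$. A *network of depth $D$* is such a forest, with at most $D$ nodes on each root path, together with tables of conditional probabilities $P_v$ such that

$$\mathbf P(x)=\prod_v P_v\bigl(x_v\mid x_{\mathrm{an}(v)}\bigr). \tag{4}$$

A variable may depend on all its ancestors. Independent variables form a network of depth 1.

A *read* of $v$ reveals the values on its root path. Stochastic Predictor *makes $k$ reads* if each $\xi_t$ is presented as a decision tree with at most $k$ reads on each branch. Later reads may thus depend on the results of earlier ones. Each consistent branch defines a *cell*, that is, an assignment of values to a union of at most $k$ root paths. We identify a cell with the corresponding subset of $\Theta$. The cells of trial $t$ form a partition $\mathcal E_t$ of $\Theta$, and $\xi_t$ is constant on each of them.

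A *segment* is a triple $\sigma=(s,v,h)$, where $s$ lies on the root path of $v$ and $h$ is an assignment to that whole root path. Its *body* is the path from $s$ to $v$, including both ends. We also admit one empty segment $\varnothing$. Let $d$ be the number of segments. If the alphabets have at most $m$ elements, then

$$d\le 1+NDm^D.$$

### 2.3. Main result

**Theorem 1.** *Consider any game and any $\beta$ with $c(\beta)<\infty$. Suppose Stochastic Predictor makes $k$ reads in a network of depth $D$ with $d$ segments. Algorithm 1 of Section 5 is deterministic, spends time polynomial in $d^k$ and $\ln(t+1)$ at trial $t$, and guarantees*

$$\mathrm{Loss}_T(\mathrm{Learner})\le c(\beta)L+a(\beta)\Biggl(\ln2+(D+1)^k\ln(2d^k)\prod_{j=0}^{k-1}\Bigl(1+D\ln\frac1p+2jD\ln(2d)\Bigr)\Biggr). \tag{5}$$

No lower bound on the conditional probabilities is required, and they may vanish.

## 3. Examples

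### 3.1. Independent variables

Taking $D=1$ in Theorem 1 gives the following.

**Corollary 1.** *Fix $k$. Suppose Stochastic Predictor makes $k$ reads among $N\ge2$ independent variables with at most $m$ values each. In time polynomial in $N$, $m$ and $\ln(t+1)$ per trial, Learner guarantees*

$$c(\beta)L+a(\beta)\cdot O\Bigl(\ln(Nm)\bigl(\ln\tfrac1p+\ln(Nm)\bigr)^k\Bigr).$$

The AA is already intractable here. Put a fair coin on each vertex of a graph, and consider the game in which a wrong binary prediction costs 1. For each edge $\{u,v\}$, run $j$ trials in which the prediction is $X_u\oplus X_v$ and the outcome is 1, where $\beta^j<2^{-N}$. The product of the AA's mixtures over all trials is $\mathbf E\beta^{\mathrm{Loss}_T(\mathrm{SP})}$. It lies between $2^{-N}\beta^{jb}$ and $\beta^{jb}$, where $b$ is the least possible number of uncut edges. It therefore determines the size of the maximum cut.

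It matters that (3) concerns an arbitrary event. With $N$ fair coins, every single assignment has $\ln\frac1p=N\ln2$. Corollary 1 also covers all the quantiles between the median and the best assignment.

### 3.2. Bounded treewidth

A *Markov field* on a graph is a distribution proportional to a given product of nonnegative factors, each depending on the variables of one clique. A Bayesian network is a Markov field on its moral graph. In a Markov field, a read reveals one variable.

**Corollary 2.** *Fix $k$, $m$ and $w$. Suppose Stochastic Predictor makes $k$ reads in a Markov field with $N\ge2$ variables, at most $m$ values per variable, and treewidth at most $w$. In time polynomial in $N$ and $\ln(t+1)$ per trial, Learner guarantees*

$$c(\beta)L+a(\beta)\cdot O\Bigl((\ln N)^{2k+1}\bigl(\ln\tfrac1p+\ln N\bigr)^k\Bigr).$$

Only the prior is restricted. The variables read together may lie anywhere in the graph.

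### 3.3. Tracking many experts at once

Suppose each of $n$ players is in one of $m\ge2$ hidden states, and each trial is a match between $k$ of them. Here $m$ and $k$ are fixed. We can run Vovk's tracking strategy for all the players in parallel.

```
Strategy 1. Stochastic Predictor
  draws the initial states of the n players independently
  AT EVERY TRIAL t = 1, ..., T:
      predicts using the current states of the k players in the match
      moves each player, independently and with probability α,
          to a different state chosen at random.
```

For a known horizon $T$, the prior is a Markov field on $n$ disjoint paths, so Corollary 2 applies with $N=nT$. The direct implementation of the AA would keep $m^n$ weights.

For instance, let the initial states be known and let $\alpha=1/(nT)$. A history with $s$ changes of state then has $\ln\frac1p\le1+s\ln(mnT)$. Learner's regret to it under logarithmic loss is at most $(s+1)^k$ times a polynomial in $\ln(nT)$.

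### 3.4. Giving up the exact constant

**Theorem 2.** *Fix $k$, $m$, $w$, $\epsilon>0$, a game with $\lambda\le1$, and $\beta$ with $c(\beta)<\infty$. There is a constant $C$ such that, in the setting of Corollary 2, a deterministic Learner running in time polynomial in $N$ and $t$ per trial guarantees*

$$(1+\epsilon)c(\beta)L+C\bigl(1+\ln\tfrac1p\bigr)^{\lceil k/2\rceil}.$$

This bound depends on neither $N$ nor $T$. The proof reduces the problem to local learning with $O(1+\ln\frac1p)$ variables and then uses Christiano's (2014) method.

## 4. Optimality

In this section the game is the *quadratic game*: $\Omega=\{0,1\}$, $\Gamma=[0,1]$, $\lambda(\omega,\gamma)=(\omega-\gamma)^2$. It has $c(\beta)=1$ for $\beta=\exp(-2)$. Learner is *efficient* if she is a Turing machine running in time polynomial in $N$, $m$, $t$ and the length of her input.

Let $\mathrm{HPC}_k$ be the following hypothesis. Consider the random $k$-uniform hypergraph on $n$ vertices with edge probability $1/2$, and the same hypergraph with a clique planted on $\lceil n^{1/3}\rceil$ random vertices. No randomized polynomial-time test distinguishes them with both error probabilities tending to 0. This is a weak form of the hypergraphic planted clique conjecture (Luo & Zhang, 2020).

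**Theorem 3.** *Let $k\ge2$ and assume $\mathrm{HPC}_k$. For any constants $C\ge1$ and $\epsilon\in(0,1)$, put $B:=C(1+\ln\frac1p)^{k-\epsilon}\ln^C(NmT)$.*

*(a) No efficient Learner guarantees $L+B$ for $k$ reads among independent binary variables.*

*(b) No efficient Learner guarantees $CL+B$ for $k$ reads among independent variables whose alphabet size $m$ is part of the input.*

For bounded alphabets, part (a) and Theorem 2 show that, under $\mathrm{HPC}_k$, the best exponent drops as soon as the coefficient of $L$ exceeds 1. Part (b) shows that this does not happen for large alphabets. It adapts a reduction of Awasthi et al. (2015). Assos, Brahmbhatt, and Hazan (2026) use the hypergraphic conjecture for a different tracking problem.

**Theorem 4.** *Assume that one-way functions exist. There is an alphabet size $m$ such that, for every constant $C$, no efficient Learner guarantees $CL+C(\ln\frac1p+\ln(NT))^C$ for one read in Markov fields on square grids.*

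A minor-closed family of graphs of unbounded treewidth contains all square grids (Robertson & Seymour, 1986). So, if one-way functions exist, the minor-closed families that admit a result like Corollary 2 are exactly those of bounded treewidth. Chandrasekaran, Srebro, and Harsha (2008) studied the analogous boundary for inference.

## 5. Explicit algorithm

### 5.1. The vector of a cell

Order the nodes by depth-first preorder. A nonempty segment $\sigma=(s,v,h)$ has the following *prefixes*: the empty segment and, for each $u$ in its body, the segment from $s$ to $u$ with $h$ restricted to the root path of $u$. For a prefix $\tau$, put

$$\pi(\sigma\mid\tau):=\prod_{u\in\mathrm{body}(\sigma)\setminus\mathrm{body}(\tau)}P_u\bigl(h_u\mid h_{\mathrm{an}(u)}\bigr).$$

Define $\phi(\sigma)\in\mathbb R^d$ by $\phi(\sigma)_\tau:=\sqrt{\pi(\sigma\mid\tau)}$ if $\tau$ is a prefix of $\sigma$, and $\phi(\sigma)_\tau:=0$ otherwise. Let $\phi(\varnothing)$ be the unit vector with coordinate $\varnothing$ equal to 1.

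Now let $e$ be a cell. Let $v_1<\dots<v_j$ be the nodes of its domain that have no children in the domain, so that $j\le k$. Let $\sigma_i=(s_i,v_i,h_i)$ be the segment whose body is the root path of $v_i$ minus the root paths of $v_1,\dots,v_{i-1}$, with values taken from $e$. Put $\sigma_i:=\varnothing$ for $j<i\le k$, and define

$$\phi(e):=\phi(\sigma_1)\otimes\dots\otimes\phi(\sigma_k)\in\mathbb R^{d^k}.$$

This vector is nonzero. The bodies partition the domain of $e$, and for $i\le j$ they have the following property:

(∗) The bodies of $\sigma_1,\dots,\sigma_{i-1}$ together contain $\mathrm{an}(s_i)$, and all their nodes precede $s_i$.

The first half holds by construction. For the second, the subtree of $s_i$ is an interval of the order that starts at $s_i$ and contains $v_i$. It contains none of $v_1,\dots,v_{i-1}$, so these nodes and their ancestors precede $s_i$.

### 5.2. Description of the algorithm

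Put $G:=(D+1)^k$ and $\delta_t:=(t+1)^{-2}$, so that $\prod_{t\ge1}(1-\delta_t)=\frac12$. We write $\preceq$ for the positive semidefinite order.

**Algorithm 1.** Learner sets $S_0:=0$, a matrix of order $d^k$. At every trial $t=1,2,\dots$ she:

1. computes a symmetric matrix $W_t$ with $(1-\delta_t)\exp(S_{t-1})\preceq W_t\preceq\exp(S_{t-1})$;
2. forms the distribution $\mu_t(e)\propto\phi(e)^\top W_t\,\phi(e)$ on $\mathcal E_t$;
3. predicts by applying $\Sigma$ to the image of $\mu_t$ under $\xi_t$;
4. observes the losses $\ell_t(e):=\lambda(\omega_t,\xi_t(e))$ and puts
$$Z_t:=\sum_e\mu_t(e)\beta^{\ell_t(e)},\qquad r_t(e):=\ln\Bigl(\delta_t+(1-\delta_t)\frac{\beta^{\ell_t(e)}}{Z_t}\Bigr),$$
with $r_t:=0$ if $Z_t=0$;
5. updates $S_t:=S_{t-1}+G^{-1}\sum_e r_t(e)\,\phi(e)\phi(e)^\top$.

### 5.3. Properties of the vectors

**Lemma 1.** *At every trial, $\sum_{e\in\mathcal E_t}\phi(e)\phi(e)^\top\preceq GI$.*

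**Lemma 2.** *Let $Q$ be a probability distribution on $\Theta$ with $Q\le\mathbf P/p$. There is a matrix $R\succeq0$ such that*

$$\phi(e)^\top R\,\phi(e)=Q(e)$$

*for every assignment $e$ to a union of at most $k$ root paths, and*

$$\operatorname{tr}R\le\prod_{j=0}^{k-1}\Bigl(1+D\ln\frac1p+2jD\ln(2d)\Bigr).$$

To see the idea, let $D=1$ and let $Q$ be a product distribution. Let $\psi$ have coordinate 1 at $\varnothing$ and coordinates $\sqrt{Q_v(z)}-\sqrt{P_v(z)}$ elsewhere. Then $\langle\psi^{\otimes k},\phi(e)\rangle^2=Q(e)$. Also $\|\psi\|^2\le1+\ln\frac1p$, because squared Hellinger distance is bounded by relative entropy. For general $Q$ we add the tensor factors one at a time, taking square roots of matrices instead of numbers. Learner never has to compute $R$.

## 6. Proofs

### 6.1. Preliminary results

We use three known facts about real symmetric matrices.

- **(F1)** We have $\operatorname{tr}\exp(A+B)\le\operatorname{tr}(\exp(A)\exp(B))$, which is the Golden–Thompson inequality. Also, $A\preceq B$ implies $\operatorname{tr}\exp A\le\operatorname{tr}\exp B$ (Bhatia, 1997).
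- **(F2)** If $\Pi_i\succeq0$, $\sum_i\Pi_i=I$ and $y_i>0$, then $\sum_i(\ln y_i)\Pi_i\preceq\ln\sum_iy_i\Pi_i$. This is Jensen's operator inequality for the logarithm (Hansen & Pedersen, 2003).
- **(F3)** The function $\operatorname{tr}(A^{1/2}B^{1/2})$ is jointly concave in $A,B\succeq0$ (Lieb, 1973).

Inverse powers and logarithms of singular matrices are taken on their ranges and extended by zero. For $A,B\succeq0$, put $H(A,B):=\operatorname{tr}\bigl((A^{1/2}-B^{1/2})^2\bigr)$.

**Lemma 3.** *The function $H$ is positively homogeneous and subadditive in the pair $(A,B)$. If the range of $A$ is contained in that of $B$, then*

$$H(A,B)\le\operatorname{tr}\bigl(A(\ln A-\ln B)\bigr)-\operatorname{tr}A+\operatorname{tr}B. \tag{6}$$

**Proof:** Homogeneity is clear. By (F3), $H$ is convex, and hence subadditive. Let $A$ and $B$ have orthonormal eigenvectors $u_i$ and $v_j$, with eigenvalues $x_i$ and $y_j$. Then

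$$H(A,B)=\sum_{i,j}\langle u_i,v_j\rangle^2\bigl(\sqrt{x_i}-\sqrt{y_j}\bigr)^2.$$

The terms with $y_j=0<x_i$ vanish. To the others apply $(\sqrt x-\sqrt y)^2\le x\ln\frac xy-x+y$. This is trivial for $x=0$ and otherwise follows from $\ln\sqrt{y/x}\le\sqrt{y/x}-1$. □

### 6.2. Proof of Lemma 1

Fix a coordinate $\tau=(\tau_1,\dots,\tau_k)$ at which some $\phi(e)$ is nonzero. The bodies of the $\tau_i$ are then disjoint. Let $\mathbf P^\tau$ be obtained from (4) by replacing the table at each node of these bodies by the point mass at the value that its segment prescribes.

The domain of a cell is closed under taking ancestors. Therefore $\phi(e)_\tau^2=\mathbf P^\tau(e)$ whenever $\phi(e)_\tau\ne0$. Since the cells of a trial are disjoint, $\sum_e\phi(e)_\tau^2\le1$.

Each $\phi(e)$ has at most $G$ nonzero coordinates. By the Cauchy–Schwarz inequality, for every vector $u$,

$$\sum_e\langle\phi(e),u\rangle^2\le G\sum_\tau u_\tau^2\sum_e\phi(e)_\tau^2\le G\|u\|^2.\qquad\square$$

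### 6.3. Proof of Lemma 2

In this subsection all expectations are under $Q$, and $K:=\ln\frac1p$. Let $\mathcal F_s$ be the $\sigma$-algebra generated by the variables strictly preceding node $s$. For a partial assignment $h$, let $[h]$ be the event that $X$ agrees with $h$. The next lemma adds one tensor factor.

**Lemma 4.** *Let $\Phi:\Theta\to\mathbb R^n$ satisfy $1\le\|\Phi\|^2\le b$. There is a map $\Psi:\Theta\to\mathbb R^d\otimes\mathbb R^n$, with blocks $\Psi_\tau\in\mathbb R^n$ indexed by segments and with $\Psi_\varnothing=\Phi$, that has the following properties.*

*(i) $1\le\|\Psi\|^2\le4db$.*

*(ii) $\mathbf E\|\Psi\|^2\le\bigl(1+D(K+\ln(nb))\bigr)\,\mathbf E\|\Phi\|^2$.*

*(iii) Let $\sigma=(s,v,h)$ and $Y_\sigma:=\sum_\tau\phi(\sigma)_\tau\Psi_\tau$. For every $A\in\mathcal F_s$ contained in $[h_{\mathrm{an}(s)}]$,*

$$\mathbf E\bigl[1_AY_\sigma Y_\sigma^\top\bigr]=\mathbf E\bigl[1_{A\cap[h]}\Phi\Phi^\top\bigr].$$

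**Proof:** For $\sigma=(s,v,h)$, put $q_\sigma:=P_v(h_v\mid h_{\mathrm{an}(v)})$ and

$$M_s:=\mathbf E[\Phi\Phi^\top\mid\mathcal F_s],\qquad M_\sigma:=\mathbf E[1_{[h]}\Phi\Phi^\top\mid\mathcal F_s],\qquad M_\sigma^-:=\mathbf E[1_{[h_{\mathrm{an}(v)}]}\Phi\Phi^\top\mid\mathcal F_s].$$

On atoms of $Q$-probability zero, set these matrices to zero. We have $0\preceq M_\sigma\preceq M_\sigma^-\preceq M_s$, and $\Phi$ lies in the range of $M_s$ almost surely. Define

$$\Psi_\sigma:=\Bigl(M_\sigma^{1/2}-(q_\sigma M_\sigma^-)^{1/2}\Bigr)M_s^{-1/2}\Phi. \tag{7}$$

Given $\mathcal F_s$, the second moment matrix of $M_s^{-1/2}\Phi$ is the orthogonal projection onto the range of $M_s$.

*Proof of (i).* If $0\preceq B\preceq M_s$, then $B^{1/2}M_s^{-1/2}$ has operator norm at most 1. Thus $\|\Psi_\sigma\|\le2\|\Phi\|$, which gives the upper bound. The lower bound follows from $\Psi_\varnothing=\Phi$.

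*Proof of (iii).* Work on the event $[h_{\mathrm{an}(s)}]$. Let $\varnothing=\tau_0,\tau_1,\dots,\tau_l=\sigma$ be the prefixes of $\sigma$ in order. Then $M^-_{\tau_1}=M_s$, and $M^-_{\tau_i}=M_{\tau_{i-1}}$ for $i\ge2$. Also $\pi(\sigma\mid\tau_i)q_{\tau_i}=\pi(\sigma\mid\tau_{i-1})$. The sum defining $Y_\sigma$ therefore telescopes, and almost surely

$$Y_\sigma=\sqrt{\pi(\sigma\mid\varnothing)}\,\Phi+\Bigl(M_\sigma^{1/2}-\sqrt{\pi(\sigma\mid\varnothing)}\,M_s^{1/2}\Bigr)M_s^{-1/2}\Phi=M_\sigma^{1/2}M_s^{-1/2}\Phi.$$

The range of $M_\sigma$ is contained in that of $M_s$. Hence $\mathbf E[Y_\sigma Y_\sigma^\top\mid\mathcal F_s]=M_\sigma$ on this event, and (iii) follows.

*Proof of (ii).* For an event $A$, write $\rho(A):=\mathbf E[1_A\Phi\Phi^\top]$. By (7),

$$\mathbf E\bigl[\|\Psi_\sigma\|^2\mid\mathcal F_s\bigr]\le H(M_\sigma,q_\sigma M^-_\sigma).$$

Fix $s$ and $v$, take expectations, and sum over $h$. By homogeneity,

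$$\sum_h\mathbf E\|\Psi_{(s,v,h)}\|^2\le\sum_A\sum_zH\Bigl(\rho(A\cap\{X_v=z\}),\;P_v(z\mid A)\,\rho(A)\Bigr). \tag{8}$$

Here $A$ ranges over the atoms of the $\sigma$-algebra generated by $\mathcal F_s$ and $X_{\mathrm{an}(v)}$, and $P_v(z\mid A)$ is the table entry that $A$ determines. Each such atom is a union of atoms of $\mathcal F_v$. By subadditivity, the right-hand side of (8) is at most the same sum taken over the atoms of $\mathcal F_v$. Call that sum $I_v$. Each $v$ has at most $D$ choices of $s$, so

$$\mathbf E\|\Psi\|^2\le\mathbf E\|\Phi\|^2+D\sum_vI_v. \tag{9}$$

Apply (6) to each term of $I_v$. The range condition holds because $Q\le\mathbf P/p$: if $P_v(z\mid A)=0$, the first argument is zero. The last two terms of (6) cancel when we sum over $z$. With $f(B):=\operatorname{tr}(B\ln B)$, we obtain

$$I_v\le\sum_{A,z}f\bigl(\rho(A\cap\{X_v=z\})\bigr)-\sum_Af(\rho(A))-\mathbf E\Bigl[\|\Phi\|^2\ln P_v(X_v\mid X_{\mathrm{an}(v)})\Bigr].$$

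The first two sums telescope over $v$. For a single point $x$, the matrix $\rho(\{x\})$ has rank at most one and trace $Q(x)\|\Phi(x)\|^2$. Using (4), we get

$$\sum_vI_v\le\mathbf E\Bigl[\|\Phi\|^2\ln\frac{\|\Phi\|^2\,Q(X)}{\mathbf P(X)}\Bigr]-f(\rho(\Theta)).$$

Let $V:=\mathbf E\|\Phi\|^2\ge1$. The first term is at most $V(\ln b+K)$. The matrix $\rho(\Theta)$ has order $n$ and trace $V$, so $-f(\rho(\Theta))\le V\ln(n/V)\le V\ln n$. Substituting in (9) proves (ii). □

Now start from $\Phi_0:=1\in\mathbb R$ and apply Lemma 4 $k$ times. This gives maps $\Phi_j:\Theta\to(\mathbb R^d)^{\otimes j}$ with $1\le\|\Phi_j\|^2\le(4d)^j$ and

$$\mathbf E\|\Phi_{j+1}\|^2\le\bigl(1+DK+2jD\ln(2d)\bigr)\,\mathbf E\|\Phi_j\|^2.$$

Thus $R:=\mathbf E[\Phi_k\Phi_k^\top]$ satisfies the trace bound.

Let $e$ have segments $\sigma_1,\dots,\sigma_k$. Let $A_i$ be the event that $X$ agrees with $e$ on the first $i$ bodies. Put $u_i:=\phi(\sigma_{i+1})\otimes\dots\otimes\phi(\sigma_k)$, with $u_k:=1$. For $i=1,\dots,k$,

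$$\mathbf E\bigl[1_{A_{i-1}}\langle\Phi_{k-i+1},u_{i-1}\rangle^2\bigr]=\mathbf E\bigl[1_{A_i}\langle\Phi_{k-i},u_i\rangle^2\bigr].$$

If $\sigma_i$ is empty, this follows from $\Psi_\varnothing=\Phi$. Otherwise the inner product on the left equals $\langle Y_{\sigma_i},u_i\rangle$, and (∗) lets us apply (iii) with $A=A_{i-1}$. The left-hand side for $i=1$ is $\phi(e)^\top R\phi(e)$, and the right-hand side for $i=k$ is $Q(e)$. This proves Lemma 2. □

### 6.4. Proof of Theorem 1

We first bound $\operatorname{tr}\exp(S_t)$. At trial $t$, put $\Pi_e:=\phi(e)\phi(e)^\top/G$ and $\Pi_0:=I-\sum_e\Pi_e$. By Lemma 1, $\Pi_0\succeq0$. By (F2),

$$S_t-S_{t-1}\preceq\ln\Bigl(\Pi_0+\sum_e\exp(r_t(e))\,\Pi_e\Bigr).$$

Let $y(e):=\operatorname{tr}(\exp(S_{t-1})\Pi_e)$ and $Y:=\sum_ey(e)$. Then $Y\le\operatorname{tr}\exp(S_{t-1})$, and (F1) gives

$$\operatorname{tr}\exp(S_t)\le\operatorname{tr}\exp(S_{t-1})+\sum_ey(e)\bigl(\exp(r_t(e))-1\bigr).$$

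Steps 1 and 2 of the algorithm give $\mu_t(e)\ge(1-\delta_t)y(e)/Y$. Step 4 gives $\sum_e\mu_t(e)\exp(r_t(e))=1$. So the last sum is at most $Y\delta_t/(1-\delta_t)$, and the trace grows by a factor of at most $1/(1-\delta_t)$. Consequently, for all $T$,

$$\operatorname{tr}\exp(S_T)\le2d^k,\qquad S_T\preceq\ln(2d^k)\,I. \tag{10}$$

Suppose (3) holds. Let $Q$ be $\mathbf P$ conditioned on the event in (3), and take $R$ from Lemma 2. Then

$$\sum_{t\le T}\sum_{e\in\mathcal E_t}Q(e)\,r_t(e)=G\operatorname{tr}(RS_T)\le G\ln(2d^k)\operatorname{tr}R. \tag{11}$$

Since $L<\infty$, at each trial $t\le T$ some cell has finite loss. All $\mu_t(e)$ are positive, so $Z_t>0$. Step 4 implies

$$-\ln Z_t\le\ell_t(e)\ln\frac1\beta+r_t(e)-\ln(1-\delta_t).$$

Average this over the cells under $Q$, sum over $t$, and use (11):

$$-\sum_{t\le T}\ln Z_t\le L\ln\frac1\beta+G\ln(2d^k)\operatorname{tr}R+\ln2.$$

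By (2), Learner's loss at trial $t$ is at most $-a(\beta)\ln Z_t$. This proves (5).

It remains to bound the running time. A trial has at most $d^k$ cells, so only step 1 needs attention. Since $r_t\ge\ln\delta_t$, Lemma 1 and (10) show that

$$\|S_{t-1}\|\le b_t:=\ln(2d^k)+2t\ln(t+1).$$

Let $q$ be the least power of two with $q\ge b_t^2/\delta_t$. For $|x|\le b_t$ we have $x-x^2/q\le q\ln(1+x/q)\le x$. Therefore $W_t:=(I+S_{t-1}/q)^q$ meets the requirement of step 1, and it is computed by $\log_2q$ squarings. □

**Remark 2.** The algorithm tolerates rounding. Rounding $r_t(e)$ down by at most $\delta_t$ preserves (10) and adds less than $a(\beta)$ to (5). The only property of $\mu_t$ that we used is its lower bound in terms of $y$. As $\|S_t\|$ is polynomially bounded, polynomially many bits suffice to ensure it. Hence, in the quadratic game with rational data, Corollaries 1 and 2 also hold for a Learner who is efficient in the sense of Section 4.

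### 6.5. Proof of Corollary 2

A tree decomposition of width at most $w$ can be found in polynomial time (Bodlaender, 1996). It has a bag whose removal leaves components with at most half the vertices each. Arrange the vertices of this bag in a path. Treat the components recursively, and attach the resulting trees below the path. The forest obtained has depth $D\le(w+1)(1+\log_2N)$, and every edge of the graph joins an ancestor to a descendant.

Given $X_{\mathrm{an}(v)}$, the variables in the subtree of $v$ are therefore independent of all the others. So (4) holds. The tables are found by summing out variables from the leaves upwards, in time polynomial in $N$ and $m^D$. Undefined conditional distributions are filled in arbitrarily.

For fixed $m$ and $w$, we have $D=O(\ln N)$ and $d=N^{O(1)}$. A read of one variable is simulated by a read of its root path. Now apply Theorem 1. □

### 6.6. Proof of Theorem 2

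We need a weighted form of Christiano's (2014) result, and we use his regularizer.

**Lemma 5.** *Let $\delta\in(0,1)$. There is a polynomial-time rule that in each round receives $(i_t,j_t)\in\{1,\dots,n\}^2$, outputs a number $b_t$, and then receives $g_t\in[-1,1]$, such that for all $u,v\in\{0,1\}^n$,*

$$\sum_tg_t(u_{i_t}v_{j_t}-b_t)\le\delta\sum_t|g_t|+7n/\delta.$$

**Proof:** Put $\theta:=\delta/5$. Consider the matrices $U\succeq0$ of order $2n$ with diagonal entries at most 1. They include the outer product of $(u,v)$ with itself, and they satisfy $0\le\ln\det(I+U)\le2n\ln2$. Let $U_t$ maximize

$$\sum_{s<t}g_sU(i_s,n+j_s)+\theta^{-1}\ln\det(I+U).$$

The second derivative of $\ln\det(I+U)$ in a symmetric direction $\Delta$ is $-\|(I+U)^{-1/2}\Delta(I+U)^{-1/2}\|_F^2$. This is at most $-\Delta(i,j)^2/4$ for every entry $(i,j)$, since the diagonal of $I+U$ is at most 2. Comparing the optimality conditions for $U_t$ and $U_{t+1}$ shows that their entries at $(i_t,n+j_t)$ differ by at most $4\theta|g_t|$.

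By induction on the number of rounds, playing $U_{t+1}$ in round $t$ has regret at most $2n\ln2/\theta$. Take $b_t$ within $\theta$ of $U_t(i_t,n+j_t)$. By the same concavity bound, this only requires maximizing to within $\theta/8$, which takes polynomial time. The regret is then at most $2n\ln2/\theta+5\theta\sum_t|g_t|$. □

Replace the variables by the bags of a tree decomposition. We may then assume that the graph is a tree, that all alphabets have the same constant size $m\ge2$, and that each branch makes exactly $k$ reads. Put $M:=m^k$ and $\kappa:=\lceil k/2\rceil$. Let $\zeta_t$ be the random sequence of answers at trial $t$, and let $\ell_t(z)$ be the loss on branch $z$. A trial mentions at most $M$ nodes.

By (2) and Jensen's inequality, it suffices to choose distributions $\mu_t$ on the branches with $\sum_t\langle\mu_t,\ell_t\rangle\le(1+\epsilon)L+O((1+\ln\frac1p)^\kappa)$.

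Suppose first that a number $K\ge\max(1,\ln\frac1p)$ is known. Choose $\epsilon'\in(0,\frac12)$ with $(1+\epsilon')/(1-\epsilon')^2\le1+\epsilon$, and put

$$\tau:=\frac{\epsilon'}M,\quad\delta:=\frac{\epsilon'\tau}{6M^3},\quad n:=\Bigl\lceil\frac{21MK}{\delta^2}\Bigr\rceil^\kappa,\quad\Lambda:=\frac{7n}{\delta^2},\quad F:=\frac{\delta^2\Lambda}K\ge M.$$

At its end, each trial receives a weight $y_t\in[0,1]$, defined below. An *epoch* ends as soon as its total weight exceeds $\Lambda-1$, and the whole procedure then restarts.

*Separators.* In each epoch we grow a set $J$ of nodes, initially empty. The *load* of a node is the total weight of the epoch's finished trials that mention it. The load of a set is the sum of the loads of its nodes.

After each trial, while some component of the tree minus $J$ has load at least $F$, we *split* it. To do so, add to $J$ a node whose removal leaves pieces with at most half the load each. If the component had two neighbours in $J$, also add the median of these two neighbours and the new node. Every component then has at most two neighbours in $J$. No component's load ever exceeds $F+M\le2F$.

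A split decreases the sum of $(\text{load}-F/2)^+$ over the components by at least $F/2$. So an epoch has at most $2M\Lambda/F=2MK/\delta^2$ splits.

The *boundary* of a node $v$ is $\{v\}$ if $v\in J$, and otherwise the set of neighbours of its component. A split creates at most ten new boundaries, so at most $21MK/\delta^2$ occur in an epoch. Number them as they appear. The values on a boundary are encoded by one of $m^2$ symbols.

*Predictions.* Let $J_t$ be the set $J$ at the start of trial $t$. For a branch $z$ and a $k$-tuple $o$ of symbols, let $\pi_t(z\mid o)$ be the probability that $\zeta_t=z$, given that the boundaries of the $k$ nodes read on $z$ have values $o$. Set it to 0 if the condition has probability zero. These numbers are computed by inference in the prior, which is a tree. By the Markov property, substituting the actual boundary values for $o$ gives $\mathbf P(\zeta_t=z\mid X_{J_t})$.

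Run one copy of Lemma 5 for each of the $M^3$ pairs $(z,o)$. Its index $i_t$ lists the first $\kappa$ boundaries on branch $z$, and $j_t$ lists the rest. For each fixed value of $X$, the indicator that these boundaries have values $o$ is of the form $u_{i_t}v_{j_t}$. Let $b_t^{z,o}$ be the output of this copy, and put

$$b_t(z):=\sum_o\pi_t(z\mid o)\,b_t^{z,o}.$$

As in regret matching (Hart & Mas-Colell, 2000), let $\nu_t$ be the distribution proportional to the positive part of $b_t$. If that part is zero, let $\nu_t$ be any point mass. Let $\mu_t$ be $\nu_t$ conditioned on $A_t:=\{z:\nu_t(z)\ge\tau\}$. After the outcome, put

$$h_t:=\ell_t1_{A_t},\qquad\bar h_t:=\langle\nu_t,h_t\rangle,\qquad y_t:=\max_zh_t(z),\qquad g_t(z):=\bar h_t-h_t(z).$$

Give $g_t(z)\pi_t(z\mid o)$ to copy $(z,o)$. Then

$$|g_t|\le y_t\le\bar h_t/\tau,\qquad\langle\mu_t,\ell_t\rangle\le\bar h_t/(1-\epsilon').$$

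We have $\langle\nu_t,g_t\rangle=0$, and $g_t(z)\ge0$ whenever $b_t(z)<0$. Hence $\langle b_t,g_t\rangle\le0$. Summing Lemma 5 over the copies gives, in each epoch and $\mathbf P$-almost surely,

$$\sum_t\bigl(\bar h_t-\mathbf E_{\mathbf P}[h_t(\zeta_t)\mid X_{J_t}]\bigr)\le M^3(\delta\Lambda+7n/\delta)=2M^3\delta\Lambda. \tag{12}$$

*Removing the conditioning.* Fix the play and an epoch, and put

$$Y:=\sum_t\bigl(\mathbf E_{\mathbf P}[h_t(\zeta_t)\mid X_{J_t}]-h_t(\zeta_t)\bigr).$$

Reveal the variables added by the successive splits, and then the final components one by one. This writes $Y$ as a sum of martingale differences under $\mathbf P$.

Consider a step that reveals variables in a component. By the Markov property, its difference involves only the earlier trials that mention that component. Its conditional range is therefore at most the component's load. The squared ranges sum to at most

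$$(2M\Lambda/F)(2F)^2+2FM\Lambda=10M\Lambda F.$$

By Hoeffding's lemma, $\ln\mathbf E_{\mathbf P}\exp(sY)\le10M\Lambda Fs^2/8$ for all $s>0$.

Let $Q$ be $\mathbf P$ conditioned on the event in (3). Jensen's inequality gives $s\,\mathbf E_QY\le K+\ln\mathbf E_{\mathbf P}\exp(sY)$. Optimizing over $s$, we get

$$\mathbf E_QY\le\sqrt{5M\Lambda FK}=\sqrt{5M}\,\delta\Lambda\le M^3\delta\Lambda.$$

With (12) and $h_t\le\ell_t$, this shows that $\sum_t(\bar h_t-\mathbf E_Q\ell_t(\zeta_t))\le3M^3\delta\Lambda$ in each epoch.

Let $U:=\sum_{t\le T}\bar h_t$. The number of epochs is at most $1+2U/(\tau\Lambda)$. Therefore $U\le L+3M^3\delta\Lambda+\epsilon'U$, and

$$\sum_{t\le T}\langle\mu_t,\ell_t\rangle\le\frac{L}{(1-\epsilon')^2}+O(K^\kappa).$$

*Unknown $K$.* For $i=0,1,\dots$, start the procedure with $K=2^i$ at trial $2^i$, and let it output the uniform distribution before then. The delay costs it at most $2^i$.

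Average these distributions by exponential weights, with rate $\epsilon'$ and prior $1/((i+1)(i+2))$. For every $i$, the resulting loss is at most $1+\epsilon'$ times that of procedure $i$, plus $O(\ln(i+2))$ (Freund & Schapire, 1997). The procedures not yet started can be stored together, so the running time is polynomial. Taking the least $i$ with $2^i\ge\ln\frac1p$ completes the proof. □

### 6.7. Proof of Theorem 3

Suppose each outcome is a fair bit independent of everything Learner has seen. If she predicts $\frac12+y$, then

$$\mathbf E\exp\bigl(-2(\lambda-\tfrac14)\bigr)=\exp(-2y^2)\cosh(2y)\le1.$$

By Markov's inequality, for every $s>0$,

$$\Pr\{\mathrm{Loss}_T(\mathrm{Learner})\le T/4-s\}\le\exp(-2s). \tag{13}$$

We are given a hypergraph on $n$ vertices. Put $q:=\lceil n^{1/3}\rceil$.

(a) Give each vertex a coin that equals 1 with probability $1/n$. Run one trial for each $k$-set, with outcome 1 exactly when the set is an edge. Stochastic Predictor predicts 1 if all $k$ coins equal 1, and $\frac12$ otherwise.

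In the planted case, the indicator of the clique has probability at least $n^{-q}/4$ and loss $T/4-\binom qk/4$. For this $p$ we have $B=o(q^k)$. So Learner's loss is at most $T/4-\binom qk/8$ for large $n$. Without the planted clique, this has probability tending to 0 by (13). This contradicts $\mathrm{HPC}_k$.

(b) Fix $N:=\lfloor n^{1/4}\rfloor$ disjoint groups of $m:=\lfloor n/N\rfloor$ vertices, and let $X_i$ be a uniform vertex of group $i$. Run one trial for each $k$-set of groups, with a fresh fair bit $\omega_t$ as the outcome. Stochastic Predictor announces the table that predicts $\omega_t$ if the $k$ chosen vertices form an edge, and $1-\omega_t$ otherwise.

In the planted case, every group meets the clique, except with probability at most $N\exp(-qm/n)\to0$. Then (3) holds with $L=0$ and $p=m^{-N}$, so Learner's loss is $o(N^k)=o(T)$. Without the planted clique, the tables are independent of the outcomes, because each potential edge is used in at most one trial. By (13), Learner's loss then exceeds $T/8$ with probability tending to 1. This again contradicts $\mathrm{HPC}_k$. □

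### 6.8. Proof of Theorem 4

By Håstad et al. (1999), there is a polynomial-time one-tape machine that maps a random seed of $s$ bits and a unary number $T$ to $T$ bits. Its output is computationally indistinguishable from uniform whenever $T$ is a polynomial in $s$. Assume without loss of generality that $C$ is a positive integer, and put $T:=s^{C+1}$.

Draw the machine's space-time diagram on a square grid of polynomial size, repeating the final configuration after it halts. Label each position with its own tape symbol and those of its two horizontal neighbours, including any head state. The alphabet of labels depends only on the machine.

Consistency within a row and correctness of the transitions are constraints on adjacent labels. Constraints on single labels fix the border and the first row, apart from the seed. Taking these constraints as factors gives a Markov field that is uniform on $2^s$ configurations.

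At trial $t$, Stochastic Predictor reads the $t$th output bit from the last row and predicts it. If the outcomes are an output of the generator, (3) holds with $L=0$ and $p=2^{-s}$. Learner's loss is then $O(s^C)=o(T)$. If the outcomes are uniform, her loss exceeds $T/8$ with probability tending to 1, by (13). This distinguishes the two cases in polynomial time, a contradiction. □

## 7. Further research

### 7.1. Other stochastic predictors

Theorem 3(a) uses strongly biased coins. We do not know the best exponent attainable with the exact constant $c(\beta)$ when all the coins are fair. We have also not determined the best power of $\ln N$ in Corollary 2, or whether any dependence on $N$ is needed.

### 7.2. Computational efficiency

The degree of the polynomial in Corollary 2 is $O(k(w+1)\ln m)$. Inference in a tree takes time polynomial in the alphabet size, and it would be useful to achieve the same here. Another question is how quickly the exponent of $\ln\frac1p$ falls from $k$ towards 1 when Learner is allowed superpolynomial time.
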